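# Sharp Sample-Size Thresholds for Learning the Weight Matrix of Large Spatio-temporal Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a spatio-temporal autoregression on a grid of $N$ units observed over $T$ periods. The spatial weight matrix, the lag matrix and the range of interaction are unknown. Existing theory assumes that lagged outcomes are strong instruments; we derive their strength from the model. For positive nearest-neighbour spillovers on a planar grid, they are strong at every parameter value, and the minimax rate in spectral norm is $\sqrt{\log N/T}$. The proof is topological, and the instruments can fail once diagonal neighbours are added. With arbitrary signs, any finite range and any dimension, heterogeneous own-lag coefficients allow all interior equations to be recovered from $\exp(C\sqrt{\log N})$ periods. This order cannot be improved in general. In the banded model with random coefficients, the critical sample size is $\exp(\sqrt{8\gamma\log N})$ up to powers of $\log N$, for an explicit $\gamma$. One linear-programming estimator attains all these rates.

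*JEL-Codes*: C31, C33, C55

## 1 Introduction

Spatial panel models traditionally take the weight matrix as given (Lee, 2004; Yu et al., 2008). A newer literature estimates it, using past outcomes as instruments for the current outcomes of neighbours (Gao et al., 2019; Reuvers and Wijler, 2021; Ma et al., 2023). The attraction is that no outside information is needed. However, the strength of these instruments is determined by the very matrices being estimated. It is usually secured by a rank or eigenvalue assumption, and Remark 1 shows that two such assumptions in current use hold for no parameter value. This leaves open which weight matrices can be learned in this way, and how long the panel must be.

We answer these questions for data on a grid, without assuming instrument strength. There are four contributions. First, we introduce the MInimal STencil (MIST) estimator, which selects the shortest interaction range compatible with the Yule–Walker equations. Second, we prove that positive nearest-neighbour spillovers in the plane are uniformly identified. There is no exceptional parameter set, boundary units are covered, and MIST is minimax rate optimal. Third, we show that heterogeneity in the own-lag coefficients identifies interactions of arbitrary sign. Fourth, we prove that signed interactions need more periods than any power of $\log N$, and we locate the threshold in the banded model.

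| Interactions | Periods needed for uniform consistency |
|---|---|
| Positive, planar nearest neighbours | $T/\log N\to\infty$, necessary and sufficient |
| Signed, any stencil, heterogeneous own lags | $\exp(C\sqrt{\log N})$ suffices |
| Signed and random, planar nearest neighbours, widely varying magnitudes | $\exp(\Theta(\sqrt{\log N}))$ |
| Signed and random, banded | $\exp(\sqrt{8\gamma\log N}+O(\log\log N))$ |

Two literatures bear on these results. The first concerns identification of network effects. Bramoullé et al. (2009) identify a few scalar effects on a known network. De Paula et al. (2025) recover an unknown network from exogenous covariates when a single matrix carries all spillovers. Hayes and Levin (2024) show that identified peer effects can be inestimable when degrees grow. Here every link has its own coefficients and degrees are bounded. Graphical criteria (Foygel et al., 2012) establish generic identification, but do not measure its strength as $N$ grows.

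The second literature supplies proof ideas. Our planar argument is related to the use of non-crossing sign domains by Bou-Rabee et al. (2023), who study one harmonic function. We need a statement about functions solving two different equations. The probabilistic arguments adapt ideas from random Schrödinger operators: the cone property (see Li and Zhang, 2022), averaging over diagonal entries (Wegner, 1981), and the rare regions behind Lifshitz tails.

The closest papers are Gao et al. (2019) and Reuvers and Wijler (2021), which both extend the generalized Yule–Walker method of Dou et al. (2016). The former selects a bandwidth under a rank condition when $N=o(T)$. The latter observes that grids produce diagonal sparsity patterns and penalizes whole diagonals. We adopt its model, its stability condition and its view of the grid.

Section 2 sets out the model and Section 3 the estimator. Section 4 gives the thresholds, and Section 5 lists what remains open. All proofs are in the appendices.

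### Notation

For a matrix, $\|\cdot\|_p$ is the induced norm, $\|\cdot\|_F$ the Frobenius norm and $\|\cdot\|_{\max}$ the largest absolute entry. We write $\|M\|_\vdash=\max(\|M\|_1,\|M\|_\infty)\ge\|M\|_2$. For $x\in\mathbb Z^d$, $|x|$ is the maximum norm. The vector $e_i$ is the $i$th unit vector, and $w_S$ is the restriction of $w$ to $S$. Positive constants $c,C$ may vary between occurrences. They depend only on the dimension, the true stencil, the constants in the assumptions and the tuning constant $C_0$. Limits are taken as $N\to\infty$.

## 2 The Spatio-temporal Vector Autoregression

The units are the sites of $\Lambda=\{1,\dots,n\}^d$, so $N=n^d$. We observe $y_0,\dots,y_T$ from the stationary solution of
$$y_t=Ay_t+By_{t-1}+\epsilon_t,\qquad a_{ii}=0. \tag{1}$$
The rows of $A$ and $B$ are $a_i'$ and $b_i'$.

A *stencil* is a nonempty finite set $K=-K\subset\mathbb Z^d$ that contains all lattice points of its convex hull. Its *corners* are the extreme points of that hull, and its *radius* is $\max_{v\in K}|v|$. For $d=1$, stencils are bands. For $d=2$, the *rook* stencil consists of the origin and its four nearest neighbours, and the *queen* stencil is $\{-1,0,1\}^2$.

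**Assumption 1 (Stability and finite range).**

(a) $\|A\|_\vdash\le\delta_A$ and $\|B\|_\vdash\le\delta_B$, for positive constants with $\delta_A+\delta_B<1$.

(b) There is an unknown stencil $K$ of radius $k\ge1$ such that $a_i$ and $b_i$ are supported in $S_i=(i+K)\cap\Lambda$.

**Assumption 2 (Innovations).** The $\epsilon_t$ are independent $N(0,\Sigma_\epsilon)$ vectors. For a fixed $C_\epsilon>1$, the unknown $\Sigma_\epsilon=(\sigma_{ij})$ lies in the class $\mathcal S$ defined by
$$\lambda_{\min}(\Sigma_\epsilon)\ge 1/C_\epsilon,\qquad \max_i\sum_j|\sigma_{ij}|(1+|i-j|)^d\le C_\epsilon .$$

Shocks may therefore be spatially correlated. Gaussianity enters the upper bounds only through the concentration inequality in Lemma 1(b).

Put $D=(I-A)^{-1}$, $\Pi=DB$ and $\Gamma=[\,I-A,\ -B\,]$, with rows $\Gamma_i$. Then $\|\Pi\|_\vdash<1$. The autocovariances $\Sigma_l=\mathbb E y_ty_{t-l}'$ satisfy $\Sigma_1=\Pi\Sigma_0$. A candidate $(a,b)$ for equation $i$ thus has Yule–Walker residual
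$$(e_i-a)'\Sigma_1-b'\Sigma_0=\big[(e_i-a)'\Pi-b'\big]\Sigma_0, \tag{2}$$
which vanishes at $(a_i,b_i)$.

The instruments for equation $i$ are the lags outside $S_i$. Their strength is
$$\kappa_i=\min\big\{\|(u'\Pi)_{\Lambda\setminus S_i}\|_\infty:\ \operatorname{supp}u\subseteq S_i\setminus\{i\},\ \|u\|_1=1\big\}. \tag{3}$$
The classical rank condition is $\kappa_i>0$. Call a stencil $K'$ a *rival* if it has radius at most $k$ and does not contain $K$. Its misfit at $i$ is
$$\mu_i(K')=\min\big\{\|(u'\Pi)_{\Lambda\setminus(i+K')}\|_\infty:\ \operatorname{supp}u\subseteq i+K',\ u_i=1,\ \|u\|_1\le2\big\}. \tag{4}$$
Our main task is to bound (3) and (4) from primitive conditions.

**Remark 1.** Let $d=1$ and $V=[\Sigma_1',\ \Sigma_0]$. We refer here to the arXiv versions of the two closest papers.

Assumption 4 of Reuvers and Wijler (2021) requires every $N$ columns of $V$ to be independent. But $V\Gamma_i'=0$, and under their bandwidth bound $\Gamma_i$ has at most $4k+2\le N$ nonzero entries. Restricting attention to the regressors of equation $i$ does not repair this. The null vector $\Gamma_{i+1}+a_{i+1,i}\Gamma_i$ omits $y_{it}$ and fits in any band wider than the true one.

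For $2\le i\le k+1$, the null vector $\Gamma_1+a_{1i}\Gamma_i$ omits $y_{it}$ and fits in the true band. Hence $\kappa_i=0$ for these boundary rows, and Condition A3 of Gao et al. (2019) fails there.

**Remark 2.** An $L_1$ penalty does not resolve the ambiguity. Every zero of (2) satisfies
$$\|a\|_1+\|b\|_1\ge\|\Pi'e_i\|_1+(1-\|\Pi\|_\infty)\|a\|_1 .$$
The unrestricted solution of smallest $L_1$ norm therefore always has $a=0$. This is why we minimize range.

## 3 Minimal Stencil Estimation

### 3.1 The MIST Estimator

Let $\hat\Sigma_1=T^{-1}\sum_{t=1}^Ty_ty_{t-1}'$ and $\hat\Sigma_0=T^{-1}\sum_{t=1}^Ty_{t-1}y_{t-1}'$. Let $\mathcal I\subseteq\Lambda$ be the equations of interest. For a stencil $K'$ and $i\in\mathcal I$, define
$$Q_i(K')=\min_{a,b}\big\|(e_i-a)'\hat\Sigma_1-b'\hat\Sigma_0\big\|_\infty, \tag{5}$$
over $a,b$ supported in $i+K'$ with $a_i=0$, $\|a\|_1\le1$ and $\|b\|_1\le1$. As for the Dantzig selector (Candès and Tao, 2007), this is a linear program.

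Order the stencils by radius and then by cardinality, breaking ties arbitrarily. Set $\lambda=C_0\sqrt{\log N/T}$. The estimate $\hat K$ is the first stencil with $\max_{i\in\mathcal I}Q_i(\hat K)\le\lambda$, and $(\hat a_i,\hat b_i)$ is any minimizer of (5) at $\hat K$. If no stencil of radius at most $n$ qualifies, the estimate is zero. No bound on the range has to be supplied.

### 3.2 Theoretical Properties of the MIST Estimator

Write
$$\Delta_i=\|\hat a_i-a_i\|_1+\|\hat b_i-b_i\|_1,\qquad \mu=\min_{K'\text{ rival}}\ \max_{i\in\mathcal I}\mu_i(K').$$

**Theorem 1 (Finite-sample bound).** *Let Assumptions 1–2 hold, and let $C_0$ be a sufficiently large constant. If $T\ge\log N$ and $\lambda\le c\mu$, then with probability at least $1-1/N$,*
$$\hat K=K\qquad\text{and}\qquad \kappa_i\Delta_i\le C\lambda\quad\text{for all }i\in\mathcal I .$$

We fix such a $C_0$ from now on. When $\hat K=K$, the spectral norm of the estimation error in the rows $\mathcal I$ is within constant factors of $\max_{i\in\mathcal I}\Delta_i$.

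## 4 Sample-Size Thresholds

### 4.1 Positive spillovers on a planar grid

Write $i\sim j$ for nearest neighbours, and set
$$h_{ij}=b_{ij}+a_{ij}b_{jj}.$$
This is the effect of $y_{j,t-1}$ on $y_{it}$ across their link, directly or through $y_{jt}$. It is a link-specific version of the scalar that Bramoullé et al. (2009) require to be nonzero.

**Assumption 3 (Positive spillovers).** The dimension is $d=2$ and $K$ is the rook stencil. For all $i\sim j$, we have $a_{ij}\ge0$ and $h_{ij}\ge\beta>0$.

The weights may be asymmetric and may vary arbitrarily across links. Any of the $a_{ij}$ may vanish. The assumption describes, for example, a persistent pollutant spreading between adjacent cells. The grid design simulated by Reuvers and Wijler (2021) has this sign pattern.

**Theorem 2 (Uniform identification and the minimax rate).** *There is a constant $n_0$ such that the following hold for $n\ge n_0$, with $\mathcal I=\Lambda$.*

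*(a) Every model satisfying Assumptions 1–3 has $\min_{i\in\Lambda}\kappa_i\ge c$ and $\mu\ge c$. If $T\ge C\log N$, then with probability at least $1-1/N$ we have $\hat K=K$ and*
$$\|\hat A-A\|_2+\|\hat B-B\|_2\le C\sqrt{\log N/T}.$$

*(b) If this class of models is nonempty, every estimator $\tilde A$ satisfies*
$$\sup_{A,B,\Sigma_\epsilon}\mathbb P\Big(\|\tilde A-A\|_2\ge c\min\{1,\sqrt{\log N/T}\}\Big)\ge\tfrac12,$$
*where the supremum is over the class.*

The reason for (a) is geometric. A failure of identification produces a combination $m'\Gamma$ of the structural equations that vanishes outside one neighbourhood. Since $A\ge0$, every site with $m_x\neq0$ is joined to that neighbourhood by a path on which $m$ keeps its sign. Since $h>0$, both signs must occur near each such site. In the plane, finitely many sign domains cannot meet both requirements indefinitely.

**Remark 3.** Planarity is essential. For the queen stencil there are stable models on arbitrarily large grids with $A,B\ge0$, with $h_{ij}\ge\beta$ on every link for a fixed $\beta>0$, and with $\kappa_i=0$ at the centre. Appendix B gives the construction.

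### 4.2 Spillovers of arbitrary sign

Without sign restrictions, identification cannot hold at every parameter value. For instance, $B=b(I-A)$ gives $\Pi=bI$, whatever $A$ is. We therefore treat some coefficients as random. They are drawn once, satisfy Assumption 1 almost surely, and stay fixed over time.

**Assumption 4 (Heterogeneous persistence).**

(a) $\max(|a_{ij}|,|b_{ij}|)\ge\underline a>0$ whenever $j-i$ is a corner of $K$.

(b) Given $A$ and the off-diagonal part of $B$, the $b_{ii}$ are independent with densities bounded by $f$.

Part (a) says that the stencil is no larger than necessary. Only the own lags need to be random. The other coefficients may be deterministic, with any pattern of zeros at non-corner offsets.

In view of Remark 1, we take $\mathcal I=\Lambda^\circ$, the sites $i$ for which $\{x\in\mathbb Z^d:|x-i|\le\log N\}\subseteq\Lambda$. This omits a vanishing fraction of the units.

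**Theorem 3 (Any stencil and any signs).** *Let Assumptions 1, 2 and 4 hold, and let $T/\log N\to\infty$. Then $\mathbb P(\hat K=K)\to1$, and*
$$\frac1N\sum_{i\in\Lambda^\circ}\Delta_i^2=O_p\Big(\frac{\log N}T\Big),\qquad \max_{i\in\Lambda^\circ}\Delta_i=O_p\Big(\frac{e^{C\sqrt{\log N}}}{\sqrt T}\Big).$$
*This holds even if $\Sigma_\epsilon\in\mathcal S$ is chosen as a function of $(A,B)$.*

In particular, $N$ may grow faster than every power of $T$.

### 4.3 The sharp threshold

The factor $e^{C\sqrt{\log N}}$ reflects a real obstruction. Among many units, a few lie next to a region in which the instruments almost cancel. We quantify this in a design modelled on the simulations of Gao et al. (2019).

**Assumption 5 (Random coefficients).** The free coefficients in the stencil are independent. Their densities are supported on the following sets, on which they are bounded above and away from zero:

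- $\{\underline a\le|a|\le\bar a\}$ for $a_{ij}$ when $j-i$ is a corner;
- $[-\bar a,\bar a]$ for the other $a_{ij}$;
- $[-\bar b,\bar b]$ for the $b_{ij}$.

Here $0<\underline a<\bar a$, $(|K|-1)\bar a\le\delta_A$ and $0<|K|\bar b\le\delta_B$.

This implies Assumptions 1 and 4. We call a rate $\psi_N$ *unattainable* if every estimator $\tilde A$ satisfies
$$\mathbb E_{A,B}\ \sup_{\Sigma_\epsilon\in\mathcal S}\ \mathbb P_{A,B,\Sigma_\epsilon}\Big(\max_{i\in\Lambda^\circ}\|\tilde a_i-a_i\|_\infty\ge c\min\{1,\psi_N\}\Big)\to1 .$$
The estimator may know $K$ and the distribution of the coefficients. The coefficients are typical, and only the nuisance covariance is least favourable.

For $d=1$, let $\rho\in(0,1)$ be the unique positive root of
$$\rho^k+\bar a\sum_{1\le l\le 2k,\ l\ne k}\rho^l=\underline a, \tag{6}$$
and set $\gamma=\log(1/\rho)$.

**Theorem 4 (Sharp rates).** *Let Assumptions 2 and 5 hold.*

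*(a) Let $d=1$. If $T/\log N\to\infty$, then*
$$\max_{i\in\Lambda^\circ}\Delta_i=O_p\Big(e^{\sqrt{2\gamma\log N}}\sqrt{\log N/T}\Big).$$
*For every sequence $T$, the rate $e^{\sqrt{2\gamma\log N}}(\log N)^{-C}T^{-1/2}$ is unattainable.*

*(b) For the planar rook stencil with $\underline a\le\bar a^3$, the rate $e^{c\sqrt{\log N}}T^{-1/2}$ is unattainable.*

*(c) For every $d$ and $K$, the rate $\exp\{c(\log N)^{1/(d+1)}\}T^{-1/2}$ is unattainable.*

Part (a) immediately gives the threshold.

**Corollary 1.** *In the banded model of Theorem 4(a), put $T^*=\exp(\sqrt{8\gamma\log N})$. If $T\ge T^*(\log N)^2$, MIST is consistent uniformly over the interior equations. If $T\le T^*(\log N)^{-C}$, no estimator is.*

To first order, the largest cross-section that $T$ periods support is thus given by $\log N=(\log T)^2/(8\gamma)$. Theorems 2 and 4(b) concern the same grid and the same stencil, so they show how much information the signs carry.

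## 5 Conclusion

Lagged outcomes do reveal the weight matrix of a large spatio-temporal autoregression, at a cost set by signs and geometry. Positive planar spillovers need logarithmically many periods. Random signed spillovers can need $\exp(\Theta(\sqrt{\log N}))$, and in the banded model we have found the constant in the exponent.

The radius is unknown but fixed throughout, and the constants in Theorem 2(a) come from compactness and are not explicit. For general stencils in dimension $d\ge2$, a gap remains between the exponents $1/(d+1)$ and $1/2$. The lower bounds in Theorem 4 allow $C_\epsilon$ arbitrarily close to one, but do not cover innovations known to be exactly uncorrelated or banded with a fixed width.

## References

Bou-Rabee, A., Cooperman, W., and Ganguly, S. (2023). Unique continuation on planar graphs. arXiv:2309.13728.

Bramoullé, Y., Djebbari, H., and Fortin, B. (2009). Identification of peer effects through social networks. *Journal of Econometrics*, 150:41–55.

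Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Annals of Statistics*, 35:2313–2351.

de Paula, Á., Rasul, I., and Souza, P. (2025). Identifying network ties from panel data: theory and an application to tax competition. *Review of Economic Studies*, 92.

Dou, B., Parrella, M. L., and Yao, Q. (2016). Generalized Yule–Walker estimation for spatio-temporal models with unknown diagonal coefficients. *Journal of Econometrics*, 194:369–382.

Foygel, R., Draisma, J., and Drton, M. (2012). Half-trek criterion for generic identifiability of linear structural equation models. *Annals of Statistics*, 40:1682–1713.

Gao, Z., Ma, Y., Wang, H., and Yao, Q. (2019). Banded spatio-temporal autoregressions. *Journal of Econometrics*, 208:211–230. arXiv:1803.01699.

Hayes, A. and Levin, K. (2024). Peer effects in the linear-in-means model may be inestimable even when identified. arXiv:2410.10772.

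Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica*, 72:1899–1925.

Li, L. and Zhang, L. (2022). Anderson–Bernoulli localization on the three-dimensional lattice and discrete unique continuation principle. *Duke Mathematical Journal*, 171:327–415.

Ma, Y., Guo, S., and Wang, H. (2023). Sparse spatio-temporal autoregressions by profiling and bagging. *Journal of Econometrics*, 232:132–147.

Reuvers, H. and Wijler, E. (2021). Sparse generalized Yule–Walker estimation for large spatio-temporal autoregressions with an application to NO₂ satellite data. arXiv:2108.02864.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18.

Wegner, F. (1981). Bounds on the density of states in disordered systems. *Zeitschrift für Physik B*, 44:9–15.

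Yu, J., de Jong, R., and Lee, L.-F. (2008). Quasi-maximum likelihood estimators for spatial dynamic panel data with fixed effects when both $n$ and $T$ are large. *Journal of Econometrics*, 146:118–134.

## Appendix A: Lemmas

For $0<\eta\le1$, let $\|M\|_{(\eta)}$ be the $\vdash$-norm of the matrix with entries $|M_{xz}|(1+\eta|x-z|)^d$. This norm is submultiplicative and invariant under transposition.

**Lemma 1.** *Under Assumptions 1–2:*

*(a) $\|w\|_\infty\le C\|\Sigma_0w\|_\infty$ for all $w$.*

*(b) If $T\ge\log N$, then $\max_{l=0,1}\|\hat\Sigma_l-\Sigma_l\|_{\max}\le C\sqrt{\log N/T}$ with probability at least $1-1/N$.*

*Proof.* (a) We have $\Sigma_0=\sum_{l\ge0}\Pi^lD\Sigma_\epsilon D'(\Pi')^l$, so $\lambda_{\min}(\Sigma_0)\ge1/(4C_\epsilon)$. Fix $\eta$ with $(1+\eta k)^d(\delta_A+\delta_B)<1$. Then $\|D\|_{(\eta)}\le C$ and $\|\Pi\|_{(\eta)}\le1-c$. Consequently $\|\Sigma_0\|_{(1)}\le\eta^{-d}\|\Sigma_0\|_{(\eta)}\le C$.

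Fix a site $j$ and $\zeta\in(0,1]$. Let $W=\operatorname{diag}(\phi_x)$ with $\phi_x=(1+\zeta|x-j|)^{-d}$. By convexity,
$$|\phi_x/\phi_z-1|\le(1+\zeta|x-z|)^d-1\le\zeta(1+|x-z|)^d .$$
Hence $\|W\Sigma_0W^{-1}-\Sigma_0\|_2\le C\zeta$. For a small constant $\zeta$, the inverse of $W\Sigma_0W^{-1}$ has bounded norm. Since $\sum_x\phi_x^2\le C$,
$$|w_j|\le\|Ww\|_2\le C\|W\Sigma_0w\|_2\le C\|\Sigma_0w\|_\infty .$$

(b) The autocovariances decay geometrically, so $(y_{it},y_{jt})_{t\le T}$ has a covariance matrix of bounded spectral norm. Each entry of $\hat\Sigma_l$ is therefore a quadratic form $g'Mg$ in a standard Gaussian vector, with $\|M\|_2\le C/T$ and $\|M\|_F^2\le C/T$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that
$$\mathbb P(|g'Mg-\operatorname{tr}M|>s)\le2\exp\{-c\min(s^2/\|M\|_F^2,\ s/\|M\|_2)\}.$$
A union bound over the $2N^2$ entries completes the proof. ∎

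**Lemma 2.** *Let Assumption 1 hold. Either let $K'=K$ and let $u$ be feasible in (3), or let $K'$ be a rival and let $u$ be feasible in (4). Put $S=(i+K')\cap\Lambda$. There is a vector $m$, depending only on $A$ and $u$, such that $|m_x|\le C\delta_A^{|x-i|/k}$ and*
$$m_j=\sum_xm_xa_{xj},\qquad (m'B)_j=(u'\Pi)_j\qquad\text{for }j\notin S. \tag{7}$$
*There are also a site $x_0\in S$ and a linear functional $\ell$, with a unique maximizer $v$ on $K$, such that*
$$|m_{x_0}|\ge c,\qquad \ell(x_0+v)>\max_S\ell. \tag{8}$$
*If $K'=K$, then $m_i=0$. If $K'$ is a rival, then $x_0=i$ and $\ell$ depends only on the two stencils.*

*Proof.* The Neumann series gives $|D_{zx}|\le C\delta_A^{|x-z|/k}$. This yields the decay bound for both choices of $m$ below.

For $K'=K$, put $\alpha=(D'u)_i$ and $m=D'u-\alpha e_i$. Then $m_i=0$, and (7) holds because row $i$ is supported in $S$. Moreover,
$$\|m'(I-A)\|_1=\|u-\alpha(e_i-a_i)\|_1\ge|\alpha|+1-|\alpha|\delta_A\ge1 .$$
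This vector has at most $|K|$ nonzero entries, so $\|m\|_\infty\ge1/(2|K|)$. By (7), $|m_j|\le\delta_A\|m\|_\infty$ outside $S$. The maximum is thus attained at some $x_0\in S\setminus\{i\}$. Any $\ell$ with $\ell(x_0-i)>0$ and a unique maximizer on $K$ satisfies (8).

For a rival, put $m=D'u$. From $De_i=e_i+ADe_i$ we obtain $|D_{ji}|\le\delta_A|D_{ii}|$ for $j\ne i$, and $|D_{ii}|\ge1/2$. Thus $|m_i|\ge(1-\delta_A)/2$. Since $K\not\subseteq\operatorname{conv}K'$, the hull of $K\cup K'$ has an extreme point $v\in K\setminus K'$. Choose $\ell$ to be uniquely maximized over that hull at $v$. ∎

**Lemma 3 (Two positive equations in the plane).** *Let $\Omega=\{x\in\mathbb Z^2:x_1\ge p_1,\ x_2\ge p_2\}$, with $p_1,p_2\in\mathbb Z\cup\{-\infty\}$. Let $S\subset\Omega$ be finite, and let $m:\Omega\to\mathbb R$ tend to zero at infinity. Suppose that, for every $j\in\Omega\setminus S$,*
$$m_j=\sum_{x\sim j}a_{xj}m_x,\qquad \sum_{x\sim j}h_{xj}m_x=0, \tag{9}$$
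*where $a_{xj}\ge0$, $\sum_xa_{xj}\le\delta<1$, $h_{xj}\ge\beta>0$ and $\sum_xh_{xj}\le1$. Then $m$ has finite support.*

*Proof.* By the first equation, each $j\notin S$ with $m_j\ne0$ has a neighbour $\pi(j)$ of the same sign with $|m_{\pi(j)}|\ge|m_j|/\delta$. Since $m$ is bounded, iterating $\pi$ reaches $S$. Call the first site reached in $S$ the *root* of $j$. Sites in $S$ are their own roots.

For $\tau>0$, the set $F=\{|m|>\tau\}$ is finite. Grouping its sites by root partitions it into at most $|S|$ connected sets of constant sign, which we call *trees*.

Suppose the support is infinite. Exchanging coordinates if necessary, we may assume that it meets infinitely many vertical lines. Fix an integer $J\ge1$ with $\delta^J\le\beta$. Choose $2|S|^2+1$ of these lines, at mutual distance greater than $2J+2$ and at distance greater than $J+1$ from $S$. Take $\tau$ so small that $F$ meets all of them. Let $H$ be a horizontal line of $\Omega$ at least $J+3$ above every site of $F$.

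On a chosen line, let $x$ be the highest site of $F$, and let $j$ be the site directly above it. The second equation at $j$ gives a neighbour $z$ of $j$ whose sign is opposite to that of $x$, with $|m_z|>\beta\tau$. The path $z,\pi(z),\pi^2(z),\dots$ cannot reach $S$ within $J$ steps, and it enters $F$ within $J$ steps.

Let $Z$ be the union of two sets: the part of this path before it enters $F$, which may be empty, and the vertical segment from $j$ up to just below $H$. Then $Z$ is connected and disjoint from $F\cup H$. It is adjacent to $H$, to a positive tree and to a negative tree. It lies within distance $J+1$ of its line, so different lines give disjoint sets.

There are at most $|S|^2$ pairs of trees. Hence three of the sets $Z$ are adjacent to the same positive tree and the same negative tree. Contracting these three sets, the two trees and $H$ exhibits $K_{3,3}$ as a minor of the square lattice. This contradicts planarity. ∎

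**Lemma 4 (Weak instruments are rare).** *Let $i\in\Lambda^\circ$.*

*(a) Under Assumptions 1 and 4, for $0\le L\le\log N$,*
$$\mathbb P(\kappa_i\le e^{-L})\le Ce^{-cL^2}.$$
*The same bound holds for $\mu_i(K')$, for every rival $K'$.*

*(b) Under Assumption 5 with $d=1$, for large $N$ and $1\le L\le(\log N)^{2/3}$,*
$$\mathbb P(\kappa_i\le e^{-L})\le\exp\{-L^2/(2\gamma)+CL\}.$$

*Proof.* Put $\varepsilon=e^{-L}$. In (a) we may assume that $L$ is large. The feasible set in (3) or (4) has a deterministic $\varepsilon$-net in the $L_1$ norm with at most $e^{CL}$ points. Since $\|\Pi\|_{\max}\le1$, it suffices to bound, for each net point $u$, the probability of
$$E=\{|(m'B)_j|\le2\varepsilon\text{ for all }j\notin S\}.$$
Here $m$, $S$, $x_0$, $\ell$ and $v$ come from Lemma 2. We set $m=0$ outside $\Lambda$.

(a) Suppose $E$ occurs. Let $x$ satisfy $\ell(x)\ge\ell(x_0)$, $|m_x|\ge\sqrt\varepsilon$ and $|x-i|\le\log N-k$. Then $j=x+v$ lies in $\Lambda\setminus S$. Since $v$ is a corner, $|a_{xj}|\ge\underline a$ or $|b_{xj}|\ge\underline a$. Using (7) in the first case and $E$ in the second,
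$$\underline a|m_x|\le2\varepsilon+2\max_{v'\in K\setminus\{v\}}|m_{x+v-v'}| .$$
So some $x'$ satisfies $|x'-x|\le2k$, $\ell(x')>\ell(x)$ and $|m_{x'}|\ge\underline a|m_x|/4$.

Starting at $x_0$, this step can be repeated $\lfloor c_1L\rfloor$ times while preserving the three conditions, for a small constant $c_1$. The sites visited are distinct because $\ell$ increases. Thus $E$ implies that
$$X=\{x\notin S:|m_x|\ge\sqrt\varepsilon\}$$
has at least $c_1L-|S|$ elements.

Now condition on $A$ and the off-diagonal part of $B$, which fixes $m$ and $X$. For each $x\in X$, the event $E$ confines $b_{xx}$ to a fixed interval of length at most $4\sqrt\varepsilon$. By independence,
$$\mathbb P(E)\le(4f\sqrt\varepsilon)^{c_1L-|S|}\le e^{-cL^2}.$$
This absorbs the size of the net.

(b) By reflection, assume $x_0>i$. For $x>i$, column $x+k$ of (7) reads
$$a_{x,x+k}\,m_x=m_{x+k}-\sum_{1\le l\le2k,\ l\ne k}a_{x+l,x+k}\,m_{x+l}. \tag{10}$$
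By (6), some $l\in\{1,\dots,2k\}$ has $|m_{x+l}|\ge\rho^l|m_x|$. Starting at $x_0$, we obtain an increasing chain of sites with gaps at most $2k$, along which $|m_x|\ge c\rho^{x-i}$.

Let $r=\lfloor L/\gamma\rfloor=o(\log N)$. For $1\le s\le r$, the site $j=i+k+s$ is within distance $k$ of a chain site. So $(m'B)_j$ contains an entry of $B$ whose coefficient has modulus at least $c\rho^s$. The entries of $B$ are independent and have bounded densities. Therefore
$$\mathbb P(E\mid A)\le\prod_{s=1}^rC\varepsilon\rho^{-s}\le\exp\{-L^2/(2\gamma)+CL\}.$$
The net only changes $C$. ∎

**Lemma 5.** *For $l=1,2$, let $P_l$ be the law of $y_0,\dots,y_T$ under the stationary model $G_ly_t=H_ly_{t-1}+\zeta_t$, with independent $\zeta_t\sim N(0,I)$. If $\|G_l-I\|_2+\|H_l\|_2\le\delta<1$, then*
$$\mathrm{KL}(P_1,P_2)\le C_\delta T\big(\|G_1-G_2\|_F^2+\|H_1-H_2\|_F^2\big).$$

*Proof.* The transition matrix $\Pi=G^{-1}H$ has spectral norm at most $\delta$. The innovation covariance $\Psi=(G'G)^{-1}$ and the stationary covariance $\sum_s\Pi^s\Psi(\Pi')^s$ have eigenvalues bounded above and away from zero. All three matrices are Lipschitz in $(G,H)$ for the Frobenius norm. This follows from the resolvent identity and $\|\Pi_1^s-\Pi_2^s\|_F\le s\delta^{s-1}\|\Pi_1-\Pi_2\|_F$.

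For Gaussian laws with such covariances, the divergence is at most a constant times the sum of the squared distance between the means and the squared Frobenius distance between the covariances. Apply this to $y_0$ and to each of the $T$ transitions, using $\mathbb E\|(\Pi_1-\Pi_2)y_{t-1}\|_2^2\le C\|\Pi_1-\Pi_2\|_F^2$. ∎

**Lemma 6 (From near cancellation to a lower bound).** *Let Assumptions 2 and 5 hold, and let $\varepsilon\le1/\log N$. Suppose that each $i\in\Lambda^\circ$ has an event $E_i$ and a random vector $m$, both determined by the rows $x$ of $\Gamma$ with $0<|x-i|\le\log N$. Suppose that $\mathbb P(E_i)\ge(\log N)^{d+2}/N$, and that on $E_i$:*

*(i) $m$ is supported on those sites, $\|m\|_\infty\ge c$ and $|m_x|\le Ce^{-c|x-i|}$;*

*(ii) the entries of $m'\Gamma$ with columns outside $S_i$, in both blocks, have Euclidean norm at most $\varepsilon$.*

*Then the rate $(\varepsilon\sqrt T\log N)^{-1}$ is unattainable.*

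*Proof.* Put $\tau=\tau_0\min\{1,(\varepsilon\sqrt T\log N)^{-1}\}$ for a small constant $\tau_0$. Mark at least $cN/(\log N)^d$ sites of $\Lambda^\circ$ at mutual distance greater than $2\log N$. Their events $E_i$ are independent and involve only unmarked rows. Generate the unmarked rows first.

*Step 1: two versions of a row.* Let $i$ be marked and let $E_i$ occur. Write $m'\Gamma=w+g$, where $w$ collects the columns in $S_i$ of both blocks. Then $\|w\|_1\le C$ and $\|g\|_2\le\varepsilon$, and neither vector depends on a marked row. Let $w_i$ be the entry of the first block of $w$ at $i$. The possible values $\theta$ of $\Gamma_i$ lie in an affine space of dimension $2|K|-1$, which is preserved by
$$\Phi(\theta)=\frac{\theta+\tau w}{1+\tau w_i}.$$

Fix a closed cube $Q$ in the interior of the support of $\Gamma_i$. For $\theta\in Q$,
$$\Phi(\theta)-\theta=\frac{\tau(w-w_i\theta)}{1+\tau w_i}.$$
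With $\Gamma_i=\theta$, the first block of $w-w_i\theta$ is within $\varepsilon$ of $(m-w_ie_i)'(I-A)$. The latter has maximum norm at least $(1-\delta_A)\|m\|_\infty$. Thus $\theta$ and $\Phi(\theta)$ give values of $a_i$ that are at least $c\tau$ apart in maximum norm.

*Step 2: hidden coins.* For small $\tau_0$, the set $\Phi(Q)$ lies in the support, and the Jacobian of $\Phi$ lies in $[1/2,2]$. The density of $\Gamma_i$ is bounded below. Hence, for a constant $p_0>0$, we can generate $\Gamma_i$ as follows without changing its law. With probability $p_0$, call $i$ *active*, draw $\theta$ uniformly from $Q$, and let an independent fair coin $\xi_i\in\{0,1\}$ choose between $\theta$ and $\Phi(\theta)$. Otherwise, draw from the remaining part of the law. Marked rows where $E_i$ fails are drawn as usual.

The number of active sites is a sum of independent indicators with mean at least $c(\log N)^2$. With probability tending to one, it is at least $q=\lceil\log N\rceil$. On this event, condition on everything except the coins $\xi\in\{0,1\}^q$ of the first $q$ active sites. Denote the resulting coefficient matrix by $\Gamma^\xi$.

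*Step 3: the data do not reveal the coins.* Let $M_\xi$ be the identity matrix with row $i$ replaced by $(e_i+\tau m)'/(1+\tau w_i)$ whenever $\xi_i=1$. By (i), $\|M_\xi-I\|_{(1)}\le C\tau$. Since $C_\epsilon>1$, we have $M_\xi M_\xi'\in\mathcal S$ for small $\tau_0$. Choose this matrix as $\Sigma_\epsilon$, and let $P_\xi$ be the law of the data.

The matrix $M_\xi^{-1}\Gamma^\xi$ equals $\Gamma^0$ with $\tau g$ subtracted from each row $i$ for which $\xi_i=1$. Indeed, multiplying that matrix by $M_\xi$ gives the row
$$\frac{(\theta-\tau g)+\tau(w+g)}{1+\tau w_i}=\Phi(\theta).$$
So $P_\xi$ is the law of a system with standard Gaussian innovations whose coefficients are within $\sqrt q\,\tau\varepsilon=o(1)$ of $\Gamma^0$ in Frobenius norm. Lemma 5 gives
$$\mathrm{KL}(P_\xi,P_0)\le CTq\tau^2\varepsilon^2\le C/\log N .$$
By Pinsker's inequality, all $P_\xi$ are within $o(1)$ of $P_0$ in total variation.

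By Step 1, the events that an estimator has maximal error below $c\tau/2$ under $\xi$ are disjoint for different $\xi$. Their probabilities under $P_\xi$ therefore average at most $2^{-q}+o(1)$. The supremum over $\Sigma_\epsilon$ of the failure probability is at least its value under our randomized choice, which proves the lemma. ∎

## Appendix B: Proofs of Main Results

**Proof of Theorem 1.** Every feasible pair in (5) has $\|e_i-a\|_1+\|b\|_1\le3$. On the event of Lemma 1(b), and for large $C_0$, its sample and population residuals therefore differ by at most $\lambda$. Hence $K$ passes the test, and $\hat K$ is $K$ or precedes it. By (2) and Lemma 1(a),
$$\|(e_i-\hat a_i)'\Pi-\hat b_i'\|_\infty\le C\lambda\qquad(i\in\mathcal I). \tag{11}$$
Every stencil preceding $K$ is a rival. If $\hat K\ne K$, then (11) gives $\mu\le C\lambda$, which the condition $\lambda\le c\mu$ excludes for small $c$.

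Thus $\hat K=K$. The vector in (11) equals $(a_i-\hat a_i)'\Pi+(b_i-\hat b_i)'$. Its entries outside $S_i$ give $\kappa_i\|\hat a_i-a_i\|_1\le C\lambda$. Its entries in $S_i$ give $\|\hat b_i-b_i\|_1\le C\lambda+\|\hat a_i-a_i\|_1$. The claim follows because $\kappa_i\le1$. ∎

**Proof of Theorem 2.** (a) Suppose the bounds on $\kappa_i$ and $\mu$ fail for every choice of $c$ and $n_0$. Then there is a sequence of models with $n\to\infty$ along which one of two things happens. Either $\kappa_i\to0$ for some choice of sites $i$, or $\mu_i(K')\to0$ for a fixed rival $K'$ and a central site $i$. Apply Lemma 2 to the minimizers $u$.

Translate $i$ to the origin. In the first case, also reflect so that the grid extends at least $(n-1)/2$ to the right and upwards. Along a subsequence, the grids converge to a set $\Omega$ as in Lemma 3, the site $x_0$ is constant, and all coefficients and the vectors $m$ converge pointwise. The limit $m$ decays exponentially and has $m_{x_0}\ne0$.

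In the limit, $m'(I-A)$ and $m'B$ both vanish outside $S$. We also have
$$(m'B)_j-b_{jj}\big(m'(I-A)\big)_j=\sum_{x\sim j}h_{xj}m_x,\qquad \sum_{x\sim j}h_{xj}\le\delta_B. \tag{12}$$
So (9) holds, and Lemma 3 shows that $m$ has finite support.

*The rival case.* Here $\Omega=\mathbb Z^2$. Let $x$ maximize $\ell$ over the support. By (8), the site $j=x+v$ is outside $S$. Every other neighbour of $j$ has a larger value of $\ell$ than $x$, so $m$ vanishes there. The second equation of (9) gives $m_x=0$, a contradiction.

*The case $K'=K$.* Here $m_0=0$. Let $x$ be any support site with maximal first coordinate. Then $x+(1,0)$ lies in $\Omega$ and has exactly one neighbour in the support. By (9), it must belong to $S$. Hence
$$x\in\{(-1,0),\ (-2,0),\ (-1,1),\ (-1,-1)\}.$$
The whole support therefore lies in $\{x_1\le-1\}$. By the same argument, it lies in $\{x_2\le-1\}$.

It follows that $(-1,-1)$ is the only support site with maximal first coordinate, and likewise the only one with maximal second coordinate. So it has no neighbour in the support. Since it lies outside $S$, the first equation of (9) gives $m_{(-1,-1)}=0$, a contradiction.

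This proves the bounds on $\kappa_i$ and $\mu$. The estimation bound follows from Theorem 1.

(b) By (12), the class is nonempty only if $4\beta\le\delta_B$. Take $\Sigma_\epsilon=I$, and let $B$ be $\beta$ times the adjacency matrix of the grid. Let $A$ have a single nonzero entry, equal to $\tau=c\min\{1,\sqrt{\log N/T}\}$, at one of the at least $N$ ordered pairs of neighbours. These models belong to the class. They are $\tau$-separated in spectral norm, and by Lemma 5 their pairwise divergences are at most $CT\tau^2$.

By Fano's inequality, any rule for selecting among them errs with average probability at least $1-(CT\tau^2+\log2)/\log N$. This is at least $1/2$ for small $c$ and large $N$. An estimator with error below $\tau/2$ would select correctly. ∎

**Construction for Remark 3.** Centre a grid with odd side length at the origin. Put $\rho=1/8$ and $\eta=1/20$, and define
$$m_0=0,\qquad m_x=(-1)^{x_1+x_2}\rho^{|x|}\quad(x\ne0).$$
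Each $j$ with $|j|\ge2$ has a diagonal neighbour $\pi(j)$ with $|\pi(j)|=|j|-1$. Set $a_{\pi(j),j}=\rho$, and set all other entries of $A$ to zero.

Set $b_{jj}=0$. For queen neighbours $x,j$, put $b_{xj}=\eta$ if $|j|\le1$. If $|j|\ge2$, put
$$b_{xj}=\eta\rho^{|j|+1}\Big/\sum_z|m_z|,$$
where $z$ runs over the queen neighbours of $j$ at which $m$ has the same sign as at $x$.

Then $\|A\|_\vdash\le1/2$, $\|B\|_\vdash\le2/5$, and $h_{xj}=b_{xj}\ge\eta\rho^2/4$ on every link. Both signs occur around each $j$ with $|j|\ge2$, so $m'(I-A)$ and $m'B$ vanish outside $S_0$. The vector $u=(I-A)'m$ is nonzero, with $u_0=0$ and $u'\Pi=m'B$. Hence $\kappa_0=0$. ∎

**Proof of Theorem 3.** Lemma 4(a) gives $1/\mu=O_p(1)$. Since $\lambda\to0$, Theorem 1 applies conditionally on $(A,B)$, with probability tending to one and uniformly over $\Sigma_\epsilon\in\mathcal S$.

Take $L=C\sqrt{\log N}$ in Lemma 4(a). A union bound gives $\min_{i\in\Lambda^\circ}\kappa_i\ge e^{-C\sqrt{\log N}}\ge1/N$ with probability tending to one. This proves the bound on the maximum. Integrating the tail bound gives $\mathbb E\min(\kappa_i^{-2},N^2)\le C$. Markov's inequality then proves the bound on the average. ∎

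**Proof of Theorem 4.** For the upper bound in (a), take $L=\sqrt{2\gamma\log N}+C_1$ in Lemma 4(b). For large $C_1$, the resulting probability is $o(1/N)$. Hence $\min_{i\in\Lambda^\circ}\kappa_i\ge ce^{-\sqrt{2\gamma\log N}}$ with probability tending to one, and we conclude as in Theorem 3.

For the lower bounds, we construct the events of Lemma 6. In each case we translate $i$ to the origin and take $N$ large.

*(a) The band.* Let $r$ be a large integer. For $x=1,\dots,r$ and $l\in\{1,\dots,2k\}\setminus\{k\}$, require
$$\underline a\le a_{x,x+k}\le\underline a(1+1/r),\qquad \bar a(1-1/r)\le-a_{x+l,x+k}\le\bar a .$$
This has probability at least $(c/r)^{2kr}$.

Set $m_x=\rho^x$ for $r<x\le r+2k$. Define $m_r,\dots,m_1$ backwards by (10), and set $m=0$ elsewhere. Every term on the right of (10) then contributes positively. With $\vartheta=(r-1)/(r+1)$, equation (6) and backward induction give $\vartheta^{r+1-x}\rho^x\le m_x\le\rho^x$ for $1\le x\le r$. Since $\vartheta^r\ge1/9$,
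$$\rho^x/9\le m_x\le\rho^x\qquad(1\le x\le r+2k). \tag{13}$$

Next require $|(m'B)_{x+k}|\le\rho^r$ for $x=1,\dots,r$, where
$$(m'B)_{x+k}=m_xb_{x,x+k}+\sum_{l=1}^{2k}m_{x+l}b_{x+l,x+k}.$$
Condition on $A$. By (13), the last sum has modulus at most $m_x\bar b/2$ with probability at least $c$. It then suffices that $b_{x,x+k}$ fall in an interval centred in $[-\bar b/2,\bar b/2]$ with half-length at least $\rho^{r-x}$. Each requirement therefore has probability at least $c\rho^{r-x}$. Different values of $x$ involve different columns, so the joint event satisfies
$$\mathbb P(E_i)\ge(c/r)^{2kr}\prod_{x=1}^rc\rho^{r-x}\ge\exp(-\gamma r^2/2-Cr\log r).$$

On $E_i$, the vector $m'(I-A)$ vanishes in columns $k+1,\dots,k+r$. Both blocks of $m'\Gamma$ vanish to the left of $S_i$. Beyond column $k+r$, each block has at most $2k$ nonzero entries, all of order $\rho^r$. Thus (i) and (ii) hold with $\varepsilon=C\sqrt r\rho^r$.

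Choose $r=\lfloor\sqrt{2\log N/\gamma}-C_1\log\log N\rfloor$. Then
$$\log N-\gamma r^2/2\ge\gamma C_1r\log\log N .$$
For large $C_1$, this gives $N\,\mathbb P(E_i)\ge e^r\ge(\log N)^3$. Also $\varepsilon\le(\log N)^Ce^{-\sqrt{2\gamma\log N}}$. Lemma 6 gives the claim.

*(b) The rook stencil.* Since $\bar a<1/4$, the equation $\rho=\bar a(1+\rho^2)$ has a root $\rho\in(\bar a,1)$. Consider the staircase $z_l=(\lceil l/2\rceil,\lfloor l/2\rfloor)$, $l\in\mathbb Z$. Put $m_{z_l}=\rho^{|l|}$ for $1\le|l|\le r$, and $m=0$ elsewhere.

Let $j$ be a site on the staircase or adjacent to it, with coordinate sum $l$. Its neighbours on the staircase are exactly $z_{l-1}$ and $z_{l+1}$. If $|l|=1$, then $j\in S_0$. For $j\notin S_0$ with $|l|<r$, assign target values to the two entries $a_{z_{l\pm1},j}$ as follows:

- If $j=z_l$, both are $\bar a$.
- If $j=(1,-1)$, they are $\bar a$ and $-\bar a$.
- Otherwise, the entry whose row is $z_{l'}$ with $|l'|=|l|-1$ is $-\bar a\rho^2$, and the other is $\bar a$.

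At these values, $(m'(I-A))_j=0$ for each such $j$. All targets lie in the support, because $\underline a\le\bar a^3\le\bar a\rho^2$.

Let $E_i$ require these entries to be within $\rho^r$ of their targets. Let it also require every entry of $B$ in the rows $z_l$, $1\le|l|\le r$, to have modulus at most $\rho^r$. These are $O(r)$ independent requirements, so $\mathbb P(E_i)\ge e^{-Cr^2}$.

Since $\|m\|_1\le C$ and the two ends of the staircase contribute $O(\rho^r)$, conditions (i) and (ii) hold with $\varepsilon=C\rho^r$. Take $r=\lfloor c\sqrt{\log N}\rfloor$, so that $\mathbb P(E_i)\ge N^{-1/2}$, and apply Lemma 6.

*(c) Any stencil.* Let $A_0$ be $A$ with row and column $0$ set to zero. Fix $v\in K\setminus\{0\}$ and put $m'=e_v'\sum_{l=0}^rA_0^l$. Then $m_0=0$ and
$$m'(I-A_0)=e_v'-e_v'A_0^{r+1}.$$
Hence $\|m\|_\infty\ge(1-\delta_A)/2$, and $m$ decays exponentially as in Lemma 2. The vectors $m'(I-A)$ and $m'(I-A_0)$ agree away from the origin.

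Let $E_i$ require every entry of $B$ in the rows $x$ with $0<|x|\le k(r+1)$ to have modulus at most $\delta_A^r$. Then $\mathbb P(E_i)\ge\exp(-Cr^{d+1})$, and conditions (i) and (ii) hold with $\varepsilon=C\delta_A^r$. Take $r=\lfloor c(\log N)^{1/(d+1)}\rfloor$ and apply Lemma 6. ∎
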